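\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\opt}{\ensuremath{{\rm opt}}}
\newcommand{\Rs}{\ensuremath{R^{*}}}
\newcommand{\DNF}{\ensuremath{{\sf DNF}}}
\newcommand{\DWF}{\ensuremath{{\sf DWF}}}
\newcommand{\DHb}{\ensuremath{{\sf DH}_2}}
\newcommand{\Gtwotwo}{\ensuremath{{\cal G}_{22}}}
\newcommand{\Gtwo}{\ensuremath{{\cal G}_{2}}}
\newcommand{\GS}{\ensuremath{{\cal G}_{S}}}
\newcommand{\lE}{\ensuremath{{\sf E}}}
\newcommand{\lP}{\ensuremath{{\sf P}}}
\newcommand{\CASE}[1]{\smallskip\noindent\textbf{#1.} }

\begin{document}
\title{Online Bin Covering with $\log\log n+O(1)$ Bits of Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In online bin covering, $n$ items arrive one at a time and must be assigned to bins so that as many bins as possible reach load~1. Brodnik~{\em et~al}.~\cite{bnv25} obtain the competitive ratio $135/242\approx0.5578$ with $O(\log\log n)$ bits of advice. Let \Rs\ be the supremum of the asymptotic competitive ratios of deterministic strategies with $o(n)$ bits of advice. We show that every ratio below \Rs\ can be achieved with only $\log\log n+O(1)$ bits, and that $\Rs\geq11/16$. More precisely, for $1/2<c\leq\Rs-\epsilon$ and large $n$, the number of bits necessary and sufficient for ratio $c$ is $\log\log n+\log(2c-1)$, up to an additive constant that depends only on $\epsilon>0$. For $\Rs<c<1$ it is~$\Theta(n)$.
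\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of bin covering consists of items with sizes in $]0,1[$. They are to be distributed over bins, and every bin whose items sum to at least~1 is {\em covered}. Maximizing the number of covered bins is NP-hard~\cite{assmann}. The problem models the division of indivisible goods into as many lots of a guaranteed minimum size as possible.

An online strategy must commit each item to a bin before it sees the next one. Dual Next Fit is $1/2$-competitive~\cite{assmann}, and Csirik and Totik~\cite{ct} prove that this is the best possible without information about the future.

Boyar~{\em et~al}.~\cite{boyar} initiate the study of the problem with advice. For sequences of $n$ items they show that $o(\log\log n)$ bits do not improve on $1/2$, that $O(\log\log n)$ bits give the ratio $8/15$, and that ratios above $15/16$ need $\Omega(n)$ bits. Brodnik~{\em et~al}.~\cite{bnv25} raise the ratio to $135/242-O(1/\log n)$ and ask for further improvements with $O(\log\log n)$ bits. The same authors reach $2/3$ with $O(\zeta+\log n)$ bits when every size has a $\zeta$-bit encoding~\cite{bnv23}.

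Mikkelsen~\cite{mikkelsen} proves that sublinear advice can be replaced by randomization for a class of compact and repeatable problems, such as paging and list update. Our main result is of a similar kind, in that it applies to an arbitrary strategy with sublinear advice.

\paragraph*{Our Results.}
We consider deterministic strategies and arbitrary real sizes. Let \Rs\ be the supremum of the ratios achievable with $o(n)$ bits. Theorem~\ref{thm:main} improves both the ratio and the advice in the main theorem of~\cite{bnv25}.
\begin{itemize}
\item For every $\epsilon>0$, the ratio $\Rs-\epsilon$ is achievable with $\log\log n+O_\epsilon(1)$ bits, and $\Rs\geq11/16=0.6875$. No sublinear amount of advice improves this ratio by more than $\epsilon$, and the advice cannot be shortened by more than an additive constant.
\item The same precision holds uniformly down to $1/2$. For $1/2<c\leq\Rs-\epsilon$ and large $n$, ratio $c$ takes $\log\log n+\log(2c-1)\pm O_\epsilon(1)$ bits.
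\item Every ratio strictly between \Rs\ and 1 takes $\Theta(n)$ bits.
\end{itemize}
If the optimum is known within a factor of two, a constant number of bits suffices for $\Rs-\epsilon$ (Lemma~\ref{lem:known}). Our proof neither needs nor determines the exact value of \Rs. The constant $O_\epsilon(1)$ is large, and we do not bound it explicitly.

\section{Preliminaries}\label{sec:prel}

For a sequence or multiset of items $\sigma$, let $\opt(\sigma)$ be the largest number of bins that it can cover. A strategy is {\em $c$-competitive\/} if, for some constant $C$, it covers at least $c\cdot\opt(\sigma)-C$ bins on every~$\sigma$. We use the advice-on-tape model as in~\cite{boyar,bnv25}: an oracle that knows $\sigma$ prepares an infinite tape, which the strategy reads at its own pace. The {\em advice complexity\/} $b(n)$ is the largest number of bits read on a sequence of at most $n$ items. The strategy is not told~$n$. A strategy that reads no advice is {\em pure}. On sequences of at most $n$ items, a strategy with advice amounts to a family of $2^{b(n)}$ pure strategies from which the oracle picks one.

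Logarithms are binary. Of two items of equal size, the earlier one counts as the larger. To {\em discard\/} an item is to put it in a bin that we do not count. Auxiliary sequences may contain items of size 0 or of size at least~1. Any strategy extends to these, with the same guarantee, by giving each such item its own bin.

Dual Next Fit (\DNF) fills one bin until it is covered and then starts another. On items smaller than $1/2$ of total size $V$ it covers at least $2V/3-1$ bins. Dual Worst Fit (\DWF) works on a fixed set of bins and adds each item to a least loaded one.

\paragraph*{Linear Grouping.}
We use the rounding of Fernandez de la Vega and Lueker~\cite{vl}, which Renault~{\em et~al}.~\cite{rrs} apply to bin packing with advice. Sort the items in decreasing order, cut the list into runs of $a$ items (the last may be shorter), and round every item down to the smallest size in its run. The runs are called {\em types}. The optimum decreases by at most $a$, since the rounded item in position $r$ is at least as large as the original item in position $r+a$.

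\paragraph*{Attainable Ratios.}
Call $c\in[0,1]$ {\em attainable\/} if, for every $\eta>0$, there are infinitely many $L$ for which some strategy reads at most $\eta L$ bits and covers at least $c\cdot\opt(\sigma)-\eta L$ bins on every sequence $\sigma$ of at most $L$ items. The strategy may depend on~$L$. Since $\opt(\sigma)\leq L$, there is a largest attainable number, and we take it as the definition of~\Rs.

If a $c$-competitive strategy has $\liminf b(n)/n=0$, then $c$ is attainable. Conversely, Theorem~\ref{thm:main} achieves every $c<\Rs$ with $o(n)$ bits. The definition therefore agrees with the one in the introduction.

\section{The Previous Strategies and a First Improvement}\label{sec:previous}

Following~\cite{bnv25}, an item of size at least $1/2$ is a {\em 2-item\/} and the other items are {\em small}. The bins of a fixed optimal covering form the groups \Gtwotwo, \Gtwo, and \GS, according to whether they hold at least two, exactly one, or no 2-items. The pure strategy \DHb\ pairs the 2-items and runs \DNF\ on the small items. It covers at least
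\begin{equation}\label{eq:dh}
|\Gtwotwo|+\frac{|\Gtwo|}{2}+\frac{2|\GS|}{3}-2\ \geq\ \frac{\opt(\sigma)}{2}+\frac{\opt(\sigma)-|\Gtwo|}{6}-2
\end{equation}
bins, so the difficulty lies in \Gtwo. The strategies of~\cite{boyar,bnv25} reserve a number of bins, raise them to a common level with small items, and use the advice to find a part of the input that is rich in sufficiently large 2-items.

To bound \Rs\ from below, we may use $o(n)$ bits and lose $o(n)$ bins. This lets us imitate the whole optimal covering, with many different levels.

\begin{lemma}\label{lem:explicit}
$\Rs\geq11/16$.
\end{lemma}
\begin{proof}
Fix an integer $k\geq2$. We use $O_k(\sqrt n\log n)$ bits, which include $n$, to cover $\frac{11}{16}\opt(\sigma)-O(n/k)-o(n)$ bins, with an absolute constant in $O(n/k)$. As $k$ is arbitrary, this proves the lemma.

\CASE{A reference covering}
For some $\theta\in\{(2k)^{-1},\ldots,(2k)^{-k}\}$, at most $n/k$ items lie in $[\theta/(2k),\theta[$. The oracle names $\theta$, and these items are discarded. Smaller items are {\em tiny\/} and larger ones are {\em big}. A {\em giant\/} has size at least $1-\theta/2$, and a {\em half\/} has size in $[1/2-\theta/2,1/2[$. Two giants cover a bin, and so do any three giants or halves.

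The multiples of $\theta/(2k)$ divide $[0,1[$ into left-closed {\em grid intervals}. Apply linear grouping with runs of $\lceil n/k\rceil$ items, cutting the runs also at the grid points. Take an optimal covering of the rounded items in which no bin has a superfluous item, and drop the at most $n/k$ bins with more than $k$ items. This {\em reference covering\/} has $\opt(\sigma)-O(n/k)$ bins and contains all but $O(n/k)$ giants and halves. In each of its bins, the big items sum to more than $1-\theta/2$, and at most three of them are giants or halves.

\CASE{Cells}
Cut the input into {\em blocks\/} of $\lceil\sqrt n\rceil$ items. The oracle gives the number of items of each type in each block. By sorting a block when it ends, the strategy learns the types of its items. The oracle also lists the $O_k(\sqrt n)$ items whose type occurs in no earlier block. We discard these and drop their reference bins.

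For any other item, consider its nearest larger and nearest smaller neighbor among the items of earlier blocks in its grid interval. If there is only one neighbor, count it twice. The pair of their types is the {\em cell\/} of the item, and it is known on arrival. The item has one of these two types. It is {\em low\/} if it has the type of the smaller neighbor, and {\em high\/} otherwise. Let cell $z$ contain $n_z$ items, of which a fraction $p_z$ are high.

\CASE{Routing}
The {\em pattern\/} of a reference bin has one {\em place\/} for each of its items, which records the cell and whether the item is high or low. There are $O_k(1)$ patterns, and the oracle gives the number $x_P$ of bins with each pattern~$P$.

Independently for every block and every cell $z$, choose one random destination for all items of $z$ in the block. If $z$ is big, each place of $P$ with cell $z$ has probability $x_P/n_z$, divided equally between sending the items as {\em first items\/} and as {\em spares}. If $z$ is tiny, a low place has probability $x_P/(2n_z)$ and a high place has probability $x_P/(2p_zn_z)$. These probabilities sum to at most~1. With the remaining probability the items are discarded.

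By Hoeffding's inequality and a union bound, there is an outcome in which, for every destination and every final segment of the blocks, the numbers of high and of low items sent are within $n^{4/5}$ of their expectations. The oracle writes down this outcome. From now on we omit terms of order $o(n)$. Every big place of $P$ receives $x_P$ items, every tiny low place receives $x_P/2$ items, and every tiny high place receives $x_P/2$ high items along with some low ones. Let $P$ have $j$ big places. We have three cases.

\CASE{Case~1}
The big items of $P$ are one giant or two halves. We reserve $x_P/2$ bins. A tiny place gives one item to each of them, and then adds each further item to the bin whose largest item from this place is smallest. The $x_P/2$ largest items of the place end up in different bins, so every bin gets one that is at least as large as the rounded reference item.

A big place puts one first item in every reserved bin. A {\em failure\/} occurs when a first item of a high place turns out to be low at the end of its block. Its bin then gets the next free spare of that place. In every final segment the spares are as numerous as the first items, so the failures are served. Thus all reserved bins are covered, either as in the reference covering or by $j+1$ big items. The other spares of $P$ are packed $j+1$ to a bin. With $f_P$ failures we cover
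\[
\frac{x_P}{2}+\frac{jx_P/2-f_P}{j+1}
\]
bins. This is $3x_P/4-f_P/2$ for $j=1$ and $5x_P/6-f_P/3$ for $j=2$.

\CASE{Case~2}
$P$ has a giant and another big item, or two halves and another big item. One item from each big place covers a bin, so we cover $x_P$ bins.

\CASE{Case~3}
Otherwise, $P$ has no giant and at most one half, and either $j\geq3$, or $j=2$ and one of the big items is a 2-item. One item from each big place gives a load above $1-\theta/2-k\cdot\theta/(2k)=1-\theta$, so any additional big item covers the bin. For $j\geq3$ we cover $jx_P/(j+1)\geq3x_P/4$ bins in this way. For $j=2$ we cover $x_P/2$ bins with one 2-item and two items of the other place, and $x_P/4$ bins with the remaining 2-items.

\smallskip
Cell $z$ has at most $p_z(1-p_z)n_z/2\leq n_z/8$ failures. All failures are therefore paid for by charging $1/16$ to every giant and $1/24$ to every half. The charges outside the reference covering sum to $O(n/k)$. After the charges, a reference bin contributes $3/4-1/16$ or $5/6-2/24$ in Case~1, at least $1-3/16$ in Case~2, and at least $3/4-1/24$ in Case~3. The smallest of these numbers is $11/16$.
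\qed
\end{proof}

\section{Construction and Analysis of the Strategy}\label{sec:strategy}

Assume for now that the strategy knows an integer $N$ with $\opt(\sigma)\leq2N$. In Section~\ref{sec:glue} we merge very small items so that only the $O(N)$ largest items matter. In Section~\ref{sec:label} we label these items with a constant number of phases. In Section~\ref{sec:place} we divide them among many instances of constant length. On each instance we simulate a strategy that witnesses the attainability of \Rs, and one advice string serves all the simulations. In Section~\ref{sec:scale} we determine how many bits must be spent on~$N$.

\subsection{Placing the Smallest Items}\label{sec:glue}

\begin{lemma}\label{lem:glue}
Let $1/\epsilon\geq2$ be an integer. There are an integer $K=K(\epsilon)$ and an online procedure that, given $N$, transforms $\sigma$ into a sequence $\sigma'$ of at most the same length with the following properties. Every online placement of $\sigma'$ yields an online placement of $\sigma$ that covers at most one bin fewer. If $\opt(\sigma)\leq2N$, the $KN$ largest items of $\sigma'$ can cover at least $\opt(\sigma)-2\epsilon N-1$ bins.
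\end{lemma}
\begin{proof}
Let $\kappa=8/\epsilon$, $Z=72N/\epsilon^2$, $a=\lceil\log(16/\epsilon)\rceil$, and $KN=(a+1)Z$. Let $\mu$ be the $Z^{\rm th}$ largest size in $\sigma'$ so far, or 0 while $\sigma'$ has fewer than $Z$ items.

An item larger than $2\mu$ is copied to $\sigma'$. Any other item is a {\em grain\/} and joins the open {\em packet}. If no packet is open, we first open one and append it to $\sigma'$ as an item of size $\kappa\mu$. The grains go to the bin chosen for their packet, and the packet is closed as soon as they amount to its size. Only the last packet can be incomplete, which proves the first property.

Let $\bar\mu$ be the final value of $\mu$. If $\bar\mu=0$, then $\sigma'=\sigma$ has fewer than $Z$ items. We may therefore assume $\bar\mu>0$, and also $\opt(\sigma)\geq1$. Give each item $v$ of $\sigma$ the {\em weight\/} $\min\{v,2\bar\mu\}$, and let $\Psi$ be the total weight. Each of the $Z$ largest items of $\sigma'$, except for an incomplete packet, accounts for weight at least $\bar\mu$. Hence $\Psi\geq Z\bar\mu/2$.

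Call the items of $\sigma'$ outside the $KN$ largest {\em waste}. Every appended item has size at least $2\mu$, so $\mu$ at least doubles with every $Z$ appended items. The $(Z+d)^{\rm th}$ largest size in $\sigma'$ is at most the value that $\mu$ had $d$ items before the end, and thus at most $\bar\mu2^{-\lfloor d/Z\rfloor}$. Summing over $d>aZ$, the waste has total size at most $2Z\bar\mu2^{-a}\leq\epsilon\Psi/4$.

The grains of a packet exceed its size by at most the last grain. This is at most $2/\kappa=\epsilon/4$ times the size of the next packet, or at most $2\bar\mu$ for the last packet. The grains have total size at most $\Psi$, so their total exceeds that of the packets by at most $\epsilon\Psi/4+2\bar\mu$.

Take an optimal covering that uses all items of $\sigma$. Dissolve its $\lceil\epsilon\,\opt(\sigma)\rceil$ heaviest bins, which have weight at least $\epsilon\Psi$. From the other bins, remove all grains and all waste. We refill them with the packets and with the copied items of the dissolved bins, omitting waste and counting a copied item only at its weight. The available amount exceeds the removed amount by at least
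\[
\epsilon\Psi-\epsilon\Psi/4-(\epsilon\Psi/4+2\bar\mu)\ \geq\ (18N/\epsilon-2)\bar\mu\ \geq\ 2N\kappa\bar\mu .
\]
Each piece counts for at most $\kappa\bar\mu$. Refilling the at most $2N$ bins one after another overshoots by less than $\kappa\bar\mu$ per bin, so they are all covered again.
\qed
\end{proof}

\subsection{Labeling the Relevant Items}\label{sec:label}

Fix integers $H\geq4$, $L\geq H^2$, and $\Gamma\geq LH$, and let $\delta=1/H$. Let $M$ be a multiple of $LH\Gamma$ known to the strategy, and define
\[
U=M/L,\qquad u=U/H,\qquad g=u/\Gamma,\qquad\text{so that } Lu=\delta M .
\]
The $M$ largest items of $\sigma'$ are {\em relevant}. If $\sigma'$ has fewer than $M$ items, we append items of size 0 for the analysis. Linear grouping divides the relevant items into $H$ types of $\delta M$ items, numbered from the largest to the smallest.

Time is measured by position in $\sigma'$. Let $T(r)$ be the time at which the $r^{\rm th}$ relevant item arrives, with $T(0)=0$. For $1\leq s\leq L$, {\em phase\/} $s$ is the period $]T((s-1)U),T(sU)]$.

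We would like to know the phase of each relevant item. However, the strategy cannot count the relevant items, since it cannot recognize them, and naming a time costs $\log n$ bits. The next lemma provides a substitute. Most relevant items either learn their exact phase (label $\lE_s$), or can be treated as copies of a common {\em proxy\/} size (label $\lP_s$).

\begin{lemma}\label{lem:label}
With a number of advice bits that depends only on $H$, $L$, and $\Gamma$, a strategy can discard each arriving item or give it one of the labels $\lE_s,\lP_s$, $1\leq s\leq L$, so that the following holds for some sizes $p_1,\ldots,p_L$.
\begin{description}
\item[Property~I.] Every relevant item labeled $\lE_s$ arrives by time $T(sU)$. At most $HU$ relevant items are labeled $\lP_s$.
\item[Property~II.] The strategy has a rule for computing $p_s$ that is correct from time $T(sU)$ on. Every relevant item labeled $\lP_s$ has rounded size at most $p_s$.
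\item[Property~III.] All but $9\delta M$ relevant items are {\em good}. This means that, for some $s$, the item arrives after time $T((s-1)U)$ and either has label $\lE_s$, or has label $\lP_s$ and actual size at least $p_s$.
\end{description}
\end{lemma}
\begin{proof}
The {\em rank\/} of an item is one plus the number of earlier items larger than it. Items of rank above $M$ are irrelevant and are discarded. For $1\leq i\leq LH$, an item has {\em class\/} $i$ if its rank lies in $](i-1)u,iu]$. We use two observations.
\begin{enumerate}
\item[(a)] The $r^{\rm th}$ relevant item has rank at most $r$. Hence a relevant item of class $i$ arrives after $T((i-1)u)$.
\item[(b)] Every item of class at most $i$ that arrives after $T(iu)$ is relevant, since an irrelevant item would have $iu$ larger predecessors.
\end{enumerate}
A relevant item of class $i$ that arrives by time $T(iu)$ is a {\em fringe item}. By~(a), each class has at most $u$ of them.

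\CASE{Counters}
Let $Y_i(t)$ count the items of class at most $i$ up to time $t$, and let $y_i$ be $Y_i(T(iu))$ rounded down to a multiple of $g$. The oracle sends $y_i\bmod 2M$, which has $2M/g=2LH\Gamma$ possible values. The strategy maintains
\[
\Delta_i(t)=(Y_i(t)-y_i)\bmod 2M .
\]
For $t\geq T(iu)$, observation (b) gives $0\leq Y_i(t)-y_i<M+g$, and so $\Delta_i(t)=Y_i(t)-y_i$.

An item of class $i\geq2$ arriving at time $t$ is {\em early\/} if $\Delta_{i-1}(t)<2u$. For a fringe item, (a) and (b) give $\Delta_{i-1}(t)<g+u$, so it is early.

The items of class $i$ that arrive after $T(iu)$ form {\em batches\/} according to the value of $\lfloor\Delta_i(t)/g\rfloor$ on arrival. A batch has at most $g$ items. The batches of one class follow each other in time, so fewer than $L$ of them meet more than one phase. The oracle sends a table indexed by $i$ and $\lfloor\Delta_i/g\rfloor$. The entry is $\lE_s$ if the batch is nonempty and lies within phase $s$, and ``discard'' otherwise.

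\CASE{The labels}
Class $i$ {\em belongs to\/} $s$ if $(s-1)H<i\leq sH$, and it is {\em inner\/} if moreover $i\leq sH-3$. Let $h_s$ be the type of the $(2u)^{\rm th}$ smallest among the first $sU$ relevant items. Then $h_1\leq h_2\leq\cdots\leq h_L$. Call $s\geq2$ {\em steady\/} if $h_{s-1}=h_s$ and the classes belonging to $s$ contain at most $HU$ relevant items in total. At most $H+L/H\leq2L/H$ indices are not steady, and the oracle lists them.

An early item of an inner class belonging to a steady $s$ gets the label $\lP_s$. Every other item is treated according to the table.

Consider a relevant item of class $i$ labeled $\lE_s$. If it is not a fringe item, it lies in phase $s$. If it is, it arrives by $T(iu)$, and hence before the batch in phase $s$ that defined the table entry. Together with the definition of steadiness, this proves Property~I.

\CASE{The proxies}
Let $p_s=0$ if $s$ is not steady. Otherwise, let $h=h_{s-1}=h_s$, let $\tau_s\leq T(sU)$ be the first time at which $Y_{sH}$ equals $y_{sH}$, and let $p_s$ be the $(sU-3u)^{\rm th}$ largest size at time $\tau_s$. From time $T(sU)$ on, the strategy recovers $y_{sH}$ as $Y_{sH}(t)-\Delta_{sH}(t)$, and thereby $\tau_s$ and $p_s$.

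Of the first $sU$ relevant items, fewer than $g$ arrive after $\tau_s$, and fewer than $2u$ have a type number above $h$. Hence $p_s$ is the size of a relevant item with type number at most~$h$. For Property~II it remains to show that a relevant item labeled $\lP_s$ has type number at least $h$.

Call a relevant item {\em superior\/} if its type number is below $h$. Suppose that a superior item of a class $i$ belonging to $s$ arrives at time $t$. At least $(i-1)u$ larger items precede it, and they are all superior. Since $h_{s-1}=h$ and $(i-1)u\geq(s-1)U$, at most $(i-3)u$ superior items arrive by $T((i-1)u)$. The $r^{\rm th}$ superior item has rank at most $r$. Thus the superior items numbered $(i-3)u+1,\ldots,(i-1)u$ have class at most $i-1$ and arrive between $T((i-1)u)$ and $t$. It follows that $\Delta_{i-1}(t)\geq2u$, so the item is not labeled $\lP_s$. This proves Property~II.

\CASE{The exceptions}
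By (a), a relevant item labeled $\lP_s$ arrives after $T((s-1)U)$. Its rank is at most $sU-3u$, so its size is at least $p_s$ if it arrives after $\tau_s$. At most $3u$ relevant items smaller than $p_s$ arrive by $\tau_s$. This gives at most $3Lu$ exceptions in total.

A fringe item is treated by the table only if its class is not inner or belongs to an index that is not steady. There are at most $3L+2L$ such classes, giving at most $5Lu$ exceptions. Any other relevant item treated by the table is good unless its batch meets more than one phase, which gives at most $LH\cdot L\cdot g\leq Lu$ exceptions. The sum is $9Lu=9\delta M$, proving Property~III.
\qed
\end{proof}

\subsection{Placing the Relevant Items}\label{sec:place}

We need three facts about instances of constant length. The first gives a strategy for such instances a finite description. Its proof is Fourier--Motzkin elimination.

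\begin{lemma}\label{lem:compare}
For every $L$ there are finite sets $\Phi_1,\ldots,\Phi_L$ of affine functions and a map $x\mapsto\hat x$ on sequences of $L$ nonnegative sizes with the following properties. A set of positions covers a bin in $x$ if and only if it does in $\hat x$. The size $\hat x_s$ is determined by the outcomes $(<,=,>)$ of comparing $x_r$ with $\phi(x_1,\ldots,x_{r-1})$ for all $r\leq s$ and $\phi\in\Phi_r$.
\end{lemma}
\begin{proof}
Let ${\cal F}_L$ consist of the functions $x_i$ and $\sum_{i\in I}x_i-1$, for all $i$ and $I$. Given a finite set ${\cal F}_s$ of affine functions of $x_1,\ldots,x_s$, write each member that depends on $x_s$ as a nonzero multiple of $x_s-\phi(x_1,\ldots,x_{s-1})$, and let $\Phi_s$ collect these $\phi$. Let ${\cal F}_{s-1}$ consist of the other members of ${\cal F}_s$ and all differences of members of $\Phi_s$.

We maintain that each member of ${\cal F}_s$ has the same sign at $x$ and at $\hat x$. This is trivial for $s=0$. If it holds for $s-1$, the values $\phi(\hat x)$, $\phi\in\Phi_s$, are ordered exactly as the values $\phi(x)$. By a fixed rule we choose $\hat x_s$ in the same position relative to the former as $x_s$ has relative to the latter. Then the invariant holds for $s$. For $s=L$ it gives the lemma.
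\qed
\end{proof}

Running a pure strategy on $\hat x$ in place of $x$ gives a {\em comparison strategy}, whose decisions depend only on the outcomes of these comparisons. Since $\opt(\hat x)=\opt(x)$, a family of pure strategies keeps its guarantee under this change.

The second fact is a routine consequence of linear grouping.

\begin{lemma}\label{lem:sample}
Let a multiset $W$ consist of $L$ lists of $D$ sizes each. Pick one entry from every list, uniformly and independently. The expected optimum of the sample is at least $\opt(W)/D-\lambda(L)$, where $\lambda(L)=o(L)$ depends only on~$L$.
\end{lemma}
\begin{proof}
Round $W$ to at most $k$ types, take an optimal covering, and drop the bins with more than $k$ items. We lose at most $2DL/k+1$ bins. At most $(k+1)^k$ combinations of types occur in the remaining bins. Of a combination that occurs $x$ times, keep $\lfloor x/D\rfloor$ bins.

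These bins need no more items of any type than the sample contains in expectation. The sampled number of each type has variance at most $L$, so in expectation at most $k\sqrt L$ items are missing, and each spoils one bin. The total loss is at most $2L/k+1+(k+1)^k+k\sqrt L$. Let $k$ grow slowly with $L$.
\qed
\end{proof}

Now consider $L$ lists of $D$ positions each, and $D$ {\em teams}. An {\em assignment\/} gives, for every list, a bijection between its positions and the teams. A {\em grouping\/} divides every list into $Q$ numbered groups of equal size. Together they give each team a {\em word\/} in $[Q]^L$, where $[Q]=\{1,\ldots,Q\}$, formed by the group numbers of its positions. The third fact follows by the usual counting argument for replacing randomness by advice, cf.~\cite{bkkk}.

\begin{lemma}\label{lem:teams}
For all $L$ and $Q$ there is a constant $S$ such that, for every sufficiently large multiple $D$ of $Q$, there are $S$ assignments with the following property. For every grouping, one of them makes the distribution of the $D$ words differ from the uniform distribution on $[Q]^L$ by at most $1/L$ in total variation.
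\end{lemma}
\begin{proof}
Fix a grouping and a set $X\subseteq[Q]^L$, and choose the $L$ bijections at random. The number of teams with a word in $X$ has mean $D|X|/Q^L$, and a transposition in one bijection changes it by at most~2. Expose the $LD$ values one by one. By Azuma's inequality, the number exceeds its mean by $D/L$ with probability at most $e^{-D/(8L^3)}$.

After a union bound over $X$, the assignment fails with probability at most $e^{-D/(9L^3)}$ for large $D$. There are at most $Q^{LD}$ groupings. Hence $S>9L^4\ln Q$ independent assignments serve all of them with positive probability.
\qed
\end{proof}

\begin{lemma}\label{lem:known}
For every $\epsilon>0$ there is a constant $B$ such that, for all sufficiently large $N$, a strategy that knows $N$ and reads $B$ bits covers at least $\Rs\opt(\sigma)-\epsilon N$ bins on every $\sigma$ with $\opt(\sigma)\leq2N$, whatever its length.
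\end{lemma}
\begin{proof}
Choose $\epsilon_0\leq\min\{\epsilon/50,1/4\}$ with $1/\epsilon_0$ an integer. Apply Lemma~\ref{lem:glue} with $\epsilon_0$ to obtain $K$ and $\sigma'$, and let $H=1/\delta=K/\epsilon_0$ and $\eta=\delta^4$. As \Rs\ is attainable, there are arbitrarily large $L$ with a family of at most $2^{\eta L}$ comparison strategies such that, on every sequence $x$ of $L$ sizes, some member covers at least $\Rs\opt(x)-\eta L$ bins. We may assume that they use bins numbered $1,\ldots,L$. Since $\eta+\sqrt{\eta/2}<\delta^2$, we can fix such an $L\geq H^2$ with
\begin{equation}\label{eq:L}
\lambda(L)+\eta L+\sqrt{L(\eta L+\ln L)/2}+4\ \leq\ \delta^2L .
\end{equation}
Then fix $\Gamma\geq LH$ so that $Q=(H+1)H\Gamma$ is at least $2L\max_s|\Phi_s|$. All these constants depend only on $\epsilon$.

Let $M$ be the least multiple of $LH\Gamma$ with $M\geq KN$. For large $N$ we have $M\leq2KN$. Let $D=(H+1)U=Qg$, let $\rho$ be the multiset of relevant items, and label $\sigma'$ as in Lemma~\ref{lem:label}.

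\CASE{Slots}
Every label has a number of {\em slots}, given by the oracle. For $\lP_s$ it is the number of relevant items with this label, and for $\lE_s$ it is the minimum of $U$ and the number of relevant items with that label. Both are rounded down to a multiple of $g$, so they have constant-length descriptions.

A labeled item occupies a free slot of its label if there is one. Otherwise it takes over the slot of the smallest occupant if it is larger than that occupant, and is discarded if not. This is only bookkeeping: a former occupant stays in its bin.

The slots of a label always hold the largest items with that label so far. Hence all final occupants are relevant, and by Property~I the occupants for $\lE_s$ do not change after time $T(sU)$. At most $U$ good items are labeled $\lE_s$. By Property~III, therefore, at most $9\delta M+2Lg\leq10\delta M$ relevant items are not final occupants.

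\CASE{Lists}
List $s$ consists of the slots of $\lE_s$, the slots of $\lP_s$, and enough dummy positions to reach length $D$. We divide it into $Q$ groups of $g$ positions. The slots of $\lE_s$ are grouped in the order of size of their final occupants, and the other positions are grouped in a fixed way, without mixing slots and dummies. The {\em value\/} $v_{s,a}$ of group $a$ is the size of its smallest final occupant for an $\lE_s$-group, $p_s$ for a $\lP_s$-group, and 0 for a dummy group.

Let $W$ contain $g$ copies of every $v_{s,a}$. We can pass from $\rho$ to $W$ in four steps. Rounding to types loses at most $\delta M$ bins. Deleting all but the final occupants loses at most $10\delta M$. Restoring the sizes of the $\lE_s$-items and giving the $\lP_s$-items size $p_s$ loses nothing, by Property~II. Linear grouping within each $\lE_s$ loses at most $Lg\leq\delta M$ in total. Thus
\begin{equation}\label{eq:W}
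\opt(W)\geq\opt(\rho)-12\delta M .
\end{equation}

\CASE{One pure strategy for all teams}
For $q\in[Q]^L$, let $v(q)=(v_{1,q_1},\ldots,v_{L,q_L})$. Partition $[Q]^L$ by assigning each $q$ to a member of the family that is best on $v(q)$. The parts of density below $2^{-\eta L}/L$ have total density at most $1/L$, so they contribute at most 1 to the average number of covered bins. By Lemma~\ref{lem:sample}, some part $X$ has density at least $2^{-\eta L}/L$, and its strategy ${\sf A}$ covers on average over $X$ at least
\begin{equation}\label{eq:A}
\Rs\opt(W)/D-\lambda(L)-\eta L-1
\end{equation}
bins.

We move a uniform word $q\in[Q]^L$ into $X$ online, using Marton's coupling~\cite{marton}. Given $q'_1,\ldots,q'_{s-1}$, let $\nu_s$ be the distribution of the next letter of a uniform word of $X$ with this prefix. The letter $q_s$ is uniform and independent of the past. From $q_s$ and fresh coins, generate $q'_s$ with distribution $\nu_s$, so that the probability of $q'_s\neq q_s$ is the total variation distance between $\nu_s$ and the uniform distribution. Then $q'$ is uniform on $X$.

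By the chain rule, the expected relative entropies of the $\nu_s$ with respect to the uniform distribution sum to $\ln(Q^L/|X|)\leq\eta L+\ln L$. By the inequalities of Pinsker and Cauchy--Schwarz, the expected number of indices with $q'_s\neq q_s$ is at most $\sqrt{L(\eta L+\ln L)/2}$.

The {\em thresholds\/} of step $s$ are the numbers $\phi(v_{1,q'_1},\ldots,v_{s-1,q'_{s-1}})$, $\phi\in\Phi_s$. An $\lE_s$-group is {\em split\/} if its final occupants do not all compare in the same way with the thresholds. The groups are sorted, so each threshold splits at most two of them. Hence group $q_s$ is split with probability at most $2|\Phi_s|/Q\leq1/L$.

Call step $s$ {\em faulty\/} if $q'_s\neq q_s$ or group $q_s$ is split. Let $f\in[-L,L]$ be the number of bins that ${\sf A}$ covers on $v(q')$ minus the number of faulty steps. By~(\ref{eq:L}) and~(\ref{eq:A}),
\begin{equation}\label{eq:f}
{\rm E}[f]\ \geq\ \Rs\opt(W)/D-\delta^2L+2 .
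\end{equation}
Fix the coins so that~(\ref{eq:f}) holds on average over $q$ alone. Now $q'_s$ is a function of $q_1,\ldots,q_s$, and $f$ is a function of $q$.

\CASE{The advice}
The grouping is determined by the slots and does not depend on the bins in which items are placed. The oracle can therefore name a suitable assignment among the $S$ of Lemma~\ref{lem:teams}. It also sends three tables for every $s$:
\begin{enumerate}
\item the letter $q'_s$ as a function of $q_1,\ldots,q_s$;
\item the bin that ${\sf A}$ uses in step $s$, as a function of $q'_1,\ldots,q'_{s-1}$ and of the outcomes of comparing the new size with the thresholds;
\item the bin that ${\sf A}$ uses for the size $p_s$ in step $s$, as a function of $q'_1,\ldots,q'_{s-1}$.
\end{enumerate}
The length of all the advice depends only on $\epsilon$.

\CASE{The placement}
Each team owns $L$ bins. An item that takes a slot in list $s$ goes to the team of that slot. Treating the current occupants of the earlier lists as final, and using its rules for $p_1,\ldots,p_{s-1}$, the strategy computes the letters $q_1,\ldots,q_{s-1}$ of this team, then $q'_1,\ldots,q'_{s-1}$, and then the thresholds. It chooses among the team's bins by the second table if the label is $\lE_s$, and by the third if it is $\lP_s$. If any step is undefined, the item is discarded.

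A good item in list $s$ arrives after $T((s-1)U)$. By then the occupants for $\lE_1,\ldots,\lE_{s-1}$ are final and $p_1,\ldots,p_{s-1}$ are computed correctly. The other groups and their values do not depend on any occupants. So the computation is correct for every good item.

Consider a team with word $q$ and a step $s$ that is not faulty. If its position in list $s$ is a dummy, ${\sf A}$ places an item of size~0. If it is a slot with a good final occupant, this occupant has size at least $v_{s,q'_s}$ and lies in the bin in which ${\sf A}$ places $v_{s,q'_s}$. Every other step spoils at most one bin, and additional items do no harm. Thus the team covers at least $f(q)$ bins, less the number of its final occupants that are not good.

By Lemma~\ref{lem:teams}, the average of $f$ over the teams is at least ${\rm E}[f]-2$. We sum over the teams and use~(\ref{eq:W}), (\ref{eq:f}), and $\delta^2LD=\delta^2(H+1)M\leq2\delta M$. The number of bins covered on $\sigma'$ is at least
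\[
\Rs\opt(W)-\delta^2LD-9\delta M\ \geq\ \Rs\opt(\rho)-23\delta M .
\]
Finally, $\delta M\leq2\epsilon_0N$. By Lemma~\ref{lem:glue} we cover at least $\Rs\opt(\sigma)-48\epsilon_0N-2$ bins on $\sigma$, which proves the lemma for large~$N$.
\qed
\end{proof}

\subsection{Estimating the Optimum}\label{sec:scale}

Write $\opt$ for $\opt(\sigma)$ and let $j=\lfloor\log\opt\rfloor$. We assume that \opt\ is large, since the additive constant absorbs the other inputs. A self-delimiting code for $j$ would exceed $\log\log n$ by more than a constant. We avoid this by reading the digits gradually.

\begin{lemma}\label{lem:read}
Fix an integer $w\geq1$. A strategy can maintain an estimate that equals $\lfloor j/w\rfloor$ for all items after the first $\sqrt{\opt}$, reading at most $\log\log n-\log w+2$ bits on sequences of at most $n$ items, where $n\geq2^w$.
\end{lemma}
\begin{proof}
After any other advice, the tape holds the binary digits of $\lfloor j/w\rfloor$, least significant first, followed by zeros. Digit 0 is read at the start, and digit $i\geq1$ is read when item number $2^{w2^{i-1}}$ arrives. Unread digits are taken to be zero. A nonzero digit $i\geq1$ has $w2^i\leq j$, so it is read by item number $2^{j/2}\leq\sqrt{\opt}$. Only digits with $i\leq1+\log((\log n)/w)$ are ever read.
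\qed
\end{proof}

Whenever the estimate changes, the strategy {\em restarts\/}: it abandons its bins and treats the remaining items as a new input. The oracle prepares the other advice for the last run. In earlier runs, any item for which the strategy is undefined is discarded.

For ratios close to $1/2$, a coarse estimate of $j$ is enough. The next strategy uses reserved bins filled by \DWF, as in~\cite{boyar}, but does so on $w$ scales at once.

\begin{lemma}\label{lem:coarse}
For every integer $w\geq1$ there is a $(1/2+2^{-21}/w)$-competitive strategy with $b(n)\leq\log\log n-\log w+4$ for all large $n$.
\end{lemma}
\begin{proof}
The oracle uses two bits to select one of three cases.

\CASE{Case~1}
If $|\Gtwo|\leq0.99\,\opt$, then \DHb\ covers at least $(1/2+1/600)\opt-2$ bins by~(\ref{eq:dh}).

\smallskip
Otherwise, let the {\em prefix\/} of $\sigma$ end with 2-item number $2^{j-9}$, and let the {\em suffix\/} be the rest. At least $0.988\,\opt$ bins of \Gtwo\ have their 2-item $v$ in the suffix. Call $1-v$ the {\em gap\/} of such a bin, and call the bin {\em front-loaded\/} if its items in the prefix amount to at least half of the gap.

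\CASE{Case~2}
Suppose that fewer than $0.008\,\opt$ bins are front-loaded. Then at least $0.98\,\opt$ bins have both their 2-item and small items amounting to half of their gap in the suffix. For any two of these bins, those small items together with the larger 2-item cover a bin. Pairing the remaining 2-items shows that the suffix has optimum at least $0.735\,\opt-3$.

The oracle sends $j\bmod11$. Whenever the total number of 2-items reaches $2^{i-9}$ with $i\equiv j\pmod{11}$, we restart the strategy of Lemma~\ref{lem:known} with $N=2^i$ and $\epsilon=0.003$. There are at most $2\,\opt+1<2^{j+2}$ 2-items, so the last run has $i=j$ and serves exactly the suffix. By Lemma~\ref{lem:explicit} it covers at least $0.502\,\opt-3$ bins. This case needs only a constant number of bits.

\CASE{Case~3}
Suppose that at least $0.008\,\opt$ bins are front-loaded. The strategy learns $J=\lfloor j/w\rfloor$ by Lemma~\ref{lem:read}. For $1\leq r\leq w$, it opens a set of $\lfloor2^{wJ+r-19}/w\rfloor$ {\em reserved bins}. One of these sets has exactly $k=\lfloor2^{j-18}/w\rfloor\geq1$ bins.

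Within each size range $[2^{-i-1},2^{-i}[$, $i\geq1$, the small items are numbered $0,1,2,\ldots$ modulo $16w$. An item numbered 0 opens a new reserved bin of its own. An item numbered $r\in\{1,\ldots,w\}$ goes to set $r$ by \DWF, with loads counting only small items. The other small items are packed by one common \DNF. A 2-item goes to a reserved bin without a 2-item if this results in a covered bin. If there is no such bin, it is paired with another 2-item.

We analyze the last run, which misses at most $\sqrt{\opt}$ items. If its small items have total size $V$, those withheld from \DNF\ amount to at most $2(w+1)V/(16w)+w+1\leq V/4+w+1$. So \DNF\ covers at least $V/2-O(w)$ bins, where $V\geq|\GS|-\sqrt{\opt}$. If $y$ 2-items go to reserved bins, the strategy therefore covers at least
\begin{equation}\label{eq:y}
\opt/2+y/2-O(\sqrt{\opt}+w)
\end{equation}
bins. We show that $y\geq k$.

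Choose $m=2^{j-7}\leq\opt/128$ front-loaded bins that lose no item by the restarts. Let $d$ be the $(m/2)^{\rm th}$ smallest of their gaps, rounded up to a power of two. Then $m/2$ 2-items of the suffix have size at least $1-d$. Each of the other $m/2$ bins has small items of total size at least $d/4$ in the prefix. Hence the sum of $\min\{v,d\}$ over the small items $v$ of the prefix is at least $md/8$.

If at least $m/16$ of these items have size at least $d$, then at least $m/(256w)\geq k$ of them open their own bins. Otherwise, the items smaller than $d$ have total size at least $md/16$. Of these, every set receives a total of at least $md/(512w)-d\geq2dk$. As long as one bin in the set of $k$ bins has load below $d$, every bin of this set has received less than $2d$ from items smaller than $d$. So in both cases at least $k$ reserved bins have load at least $d$ when the prefix ends.

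Either all of these $k$ bins receive a 2-item, or all of the $m/2\geq k$ 2-items of size at least $1-d$ go to reserved bins. Thus $y\geq k\geq2^{-19}\opt/w-1$, and~(\ref{eq:y}) gives the claimed ratio.
\qed
\end{proof}

The matching lower bound is the argument of Boyar~{\em et~al}.~\cite{boyar}, which builds on~\cite{ct}. We repeat it in order to keep track of the constants.

\begin{lemma}\label{lem:lower}
For $c>1/2$, every $c$-competitive strategy has $b(n)\geq\log\log n+\log(2c-1)-4$ for all large $n$.
\end{lemma}
\begin{proof}
Let $m$ be the largest power of two with $2m\leq n$. For $0\leq i\leq(\log m)/2$, let $\sigma_i$ consist of $m$ items of size $1/(4m)$ followed by $m/2^i$ items of size $1-2^i/(4m)$. Then $\opt(\sigma_i)=m/2^i\geq\sqrt m$.

Fix an advice string, and let $y_i$ be the number of bins that hold at least $2^i$ of the first $m$ items. Then $\sum_i2^iy_i\leq2m$. On $\sigma_i$ at most $(m/2^i+y_i)/2$ bins are covered. If the string serves $\sigma_i$ and $n$ is large, this forces $2^iy_i\geq(2c-1)m/2$. Hence one string serves at most $4/(2c-1)$ of the sequences, and there are at least $(\log n)/4$ of them.
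\qed
\end{proof}

\noindent
The lemmas combine to give our main result.

\begin{theorem}\label{thm:main}
The supremum \Rs\ of the competitive ratios of deterministic strategies with $o(n)$ bits of advice is at least $11/16$. Moreover, the following holds for deterministic strategies.
\begin{enumerate}
\item For every $\epsilon>0$ there is a constant $B_\epsilon$ such that, for every $c$ with $1/2<c\leq\Rs-\epsilon$, some $c$-competitive strategy satisfies, for all large $n$,
\[
b(n)\ \leq\ \log\log n+\log(2c-1)+B_\epsilon .
\]
\item For $c>1/2$, every $c$-competitive strategy satisfies, for all large $n$,
\[
b(n)\ \geq\ \log\log n+\log(2c-1)-4 .
\]
\item For $\Rs<c<1$, $\Theta(n)$ bits are necessary and sufficient for ratio $c$.
\end{enumerate}
\end{theorem}
\begin{proof}
The bound on \Rs\ is Lemma~\ref{lem:explicit}, and the second statement is Lemma~\ref{lem:lower}.

For the first statement, learn $j$ by Lemma~\ref{lem:read} with $w=1$, and run the strategy of Lemma~\ref{lem:known} with $N=2^j$ and parameter $\epsilon/2$. The input of the last run has optimum between $\opt-\sqrt{\opt}$ and $2N$. For large \opt\ we cover at least
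\[
\Rs(\opt-\sqrt{\opt})-\epsilon N/2\ \geq\ (\Rs-\epsilon)\,\opt
\]
bins, reading at most $\log\log n+B+2$ bits. This suffices if $2c-1>2^{-20}$. For smaller $c$, Lemma~\ref{lem:coarse} with $w=\lfloor2^{-20}/(2c-1)\rfloor$ gives ratio at least $c$ with at most $\log\log n+\log(2c-1)+25$ bits. We can take $B_\epsilon=B+25$.

In the third statement, $\Omega(n)$ bits are necessary because $c$ is not attainable. For sufficiency, the oracle sends $N=2^j$ and the strategy applies Lemma~\ref{lem:glue} with $\epsilon<(1-c)/4$. Round the $KN$ largest items of $\sigma'$ to at most $k=K/\epsilon$ types, take an optimal covering of them, and drop its bins with more than $k$ items. The oracle sends the number of bins with each combination of types, using $O(\log n)$ bits. As in~\cite{rrs}, it then uses $O(1)$ bits per item of $\sigma'$ to give its type or to say that it is not needed. The strategy reproduces this covering and loses at most $4\epsilon N+O(1)$ bins.
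\qed
\end{proof}

\section{Conclusions}

Every competitive ratio for online bin covering that is achievable with sublinear advice is achievable, up to an arbitrarily small loss, with $\log\log n+O(1)$ bits. In particular, the ratio $135/242$ of~\cite{bnv25} can be replaced by any number below $11/16$. Below \Rs, the only part of the advice that must grow with the input describes the order of magnitude of the optimum.

Our analysis does not settle the advice complexity of the ratio \Rs\ itself. It would also be interesting to know how fast $B_\epsilon$ must grow as $\epsilon$ tends to zero.

\end{document}
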